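# Feedback Arc Set with Random Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum feedback arc set asks for a ranking that contradicts as few pairwise comparisons as possible. It has a polynomial-time approximation scheme (PTAS) on tournaments, while the best ratio known for general digraphs is $O(\log n\log\log n)$. We study it in the random deletion model that Rao K.N. et al. introduced for correlation clustering. An arbitrary tournament is fixed, each arc is lost independently with probability $q$, and the algorithm must rank the digraph that remains.

We give a polynomial-time $O((\log\log n)^2)$-approximation for every $q<1$, even when only linearly many arcs survive. For every fixed $q$ we give a PTAS. Both guarantees hold with high probability, have no additive error, and assume nothing about the tournament or the optimum. The main tool is an expansion theorem for the strong components that an adversary can cut out of a sparse, inhomogeneous random digraph.

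## 1 Introduction

In minimum feedback arc set, the input is a digraph on $n$ vertices, and an arc $(u,v)$ says that $u$ should precede $v$. The goal is a ranking with the fewest backward arcs. This is the ranking counterpart of correlation clustering, and the Pivot algorithm was designed for both problems (Ailon, Charikar, and Newman 2008).

As in clustering, missing pairs make the problem much harder. Tournaments admit a PTAS (Kenyon-Mathieu and Schudy 2007). For general digraphs, the best ratio we know of is $O(\log n\log\log n)$ (Seymour 1995; Even et al. 1998). Every constant ratio is Unique-Games-hard (Guruswami et al. 2011), and a recent preprint proves NP-hardness for the equivalent vertex version (OpenAI 2026).

Rao K.N. et al. (2026) asked how much of the tractability of complete instances remains when pairs go missing at random. For correlation clustering with access only to the surviving graph, they obtained two results. The min-max objective has an $O(\log n/(1-q))$-approximation. The min-disagreement objective has an $O(\log(\log n/(1-q)^2))$-approximation if the complete instance has a polylogarithmic optimum. We address their question for ranking, for all deletion probabilities and all values of the optimum.

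### 1.1 Our contribution

For a digraph $H$, let $\mathcal S_q(H)$ be the distribution obtained by deleting its arcs independently with probability $q$. We fix a tournament $T$ and draw $D\sim\mathcal S_q(T)$. The algorithm sees only $D$ and $q$, and it competes with the optimum of $D$. *With high probability* means with probability at least $1-1/n$ over the deletions. Our algorithms are deterministic.

**Arbitrary deletion probabilities.** In our main result, neither the ratio nor the running time deteriorates as $q$ approaches $1$.

**Theorem 1.** *There is a polynomial-time algorithm that, for every tournament $T$ and every $q\in[0,1)$, computes an $O((\log\log n)^2)$-approximate ranking of $D\sim\mathcal S_q(T)$ with high probability.*

This is exponentially better than the ratio for general digraphs. Two natural approaches do not reach it. Comparing $D$ with $T$ through surviving triangles loses a factor $(1-q)^{-2}$. A union bound over solutions costs $\log n$ bits per deleted arc, which is too much when the optimum is far below $n$, as happens near the threshold for a giant strong component.

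We show that a deleted arc costs only $O(\log\log n)$ bits once the cut is pushed to a normal form. It follows that the strong components left by any small cut expand (Theorem 3). This lets us round a semidefinite program using only polylogarithmically many balls.

**Fixed deletion probability.** For constant $q$, we recover the full guarantee known for tournaments.

**Theorem 2.** *For every $\varepsilon>0$ there is an algorithm running in time $n^{\mathrm{poly}(1/(\varepsilon(1-q)))}$ that computes a $(1+\varepsilon)$-approximate ranking of $D\sim\mathcal S_q(T)$ with high probability. This remains true if an adversary orients the pairs after seeing which ones survive.*

We leave open whether one constant ratio is achievable in polynomial time for all $q$.

### 1.2 Related work

We know of no earlier multiplicative guarantee for ranking in this model beyond the one for general digraphs. The scheme of Kenyon-Mathieu and Schudy (2007) allows weights, but all pairs must have comparable total weight. Its extension to other ranking problems also needs complete instances (Karpinski and Schudy 2011). Ailon (2012) approximates a tournament from few comparisons, but chooses them adaptively.

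Work on passively observed comparisons usually assumes a planted ranking. Braverman and Mossel (2008) treat complete observations with random noise, and Mao, Weed, and Rigollet (2018) treat randomly sampled pairs. Makarychev, Makarychev, and Vijayaraghavan (2013) allow arbitrary comparison graphs with semi-random noise, at an additive error of $n\,\mathrm{polylog}\,n$.

Our proofs borrow several ideas. The semidefinite program is due to Agarwal et al. (2005), and region growing is as in Garg, Vazirani, and Yannakakis (1996). Removing heavy balls from a vector solution comes from semi-random graph partitioning (Makarychev, Makarychev, and Vijayaraghavan 2012). Pushing cuts to an extreme position is familiar from parameterized algorithms (Chen et al. 2008). Theorem 2 combines the single-vertex and dense-interval steps of Kenyon-Mathieu and Schudy with a dynamic program in the style of Braverman and Mossel.

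### 1.3 Preliminaries

We write $p=1-q$ and $x_+=\max\{x,0\}$. Logarithms are natural. We assume that $n$ exceeds a large constant, since smaller instances can be solved exactly. Digraphs have no loops and at most one arc per pair. Degrees and neighbors ignore directions unless stated otherwise.

A *ranking* is a bijection $\sigma:V\to[n]$, and an arc $(u,v)$ is *backward* if $\sigma(u)>\sigma(v)$. Let $\mathrm{cost}_D(\sigma)$ count the backward arcs of $D$, and let $\mathrm{OPT}(D)$ be its minimum. Equivalently, $\mathrm{OPT}(D)$ is the size of a smallest *feedback arc set*, a set of arcs whose removal leaves $D$ acyclic.

**Fact 1** (Even et al. 1998). *A digraph with optimum $k$ can be ranked within ratio $O(\log(k+3)\log\log(k+3))$ in polynomial time. In particular, the ratio is at most $\log^2n$.*

**Fact 2** (Arora, Frieze, and Kaplan 2002; see also Karpinski and Schudy 2011). *A digraph on $m$ vertices can be ranked within additive error $\gamma m^2$ in deterministic time $m^{\mathrm{poly}(1/\gamma)}$.*

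**Fact 3** (Charikar et al. 1998). *Every finite subset of $\mathbb R^d$ has a random partition into sets of diameter at most $1/8$ that separates any two points $x,x'$ with probability $O(\sqrt d\,\|x-x'\|)$.*

**Fact 4** (martingale Chernoff bounds; see Freedman 1975). *Let $\xi_1,\xi_2,\ldots\in[0,a]$ be at most $n^2$ variables revealed adaptively. Let $m$ and $s\le am$ be the sums of their conditional first and second moments. For $y\ge1$, except with probability $O(\log n)e^{-y}$,*
$$\Big|\sum_i\xi_i-m\Big|=O(\sqrt{ys}+ay).$$
*In particular, each of $\sum_i\xi_i$ and $m$ is then at most twice the other plus $O(ay)$. For $\{0,1\}$-valued variables, $\Pr[\sum_i\xi_i\ge j\text{ and }m\le\lambda]\le(e\lambda/j)^j$.*

## 2 Arbitrary Deletion Probabilities

In this section we prove Theorem 1. We first treat random subgraphs of an arbitrary digraph on $\mathrm{polylog}(n)/p$ vertices. Then we reduce tournaments to that case.

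Let $\Lambda\ge\log n$ be a parameter, polynomially bounded in $n$, and put $M=\lceil\Lambda^{c_0}\rceil$ for a large absolute constant $c_0$. We write $a\preceq b$ for $a\le\Lambda^{O(1)}b$, where the exponent is absolute and independent of $c_0$.

**Definition 1** (Splittable families). Let $S$ be a strong component with at least one arc. Its *rank* is $|E(S)|-|V(S)|+1$, and it is *large* if its rank is at least $M$. The *mass* of $v\in S$ is $\deg_S(v)-2\ge0$. The masses in $S$ sum to $2(\mathrm{rank}(S)-1)$.

A nonempty family of large components, of total rank $X$, is *splittable* if its vertices can be colored so that every color has mass at most $X/M$ and at most $X/16$ arcs of these components are bichromatic.

### 2.1 Expansion after adversarial deletions

**Theorem 3.** *Let $H$ be a digraph on at most $n$ vertices with $p|V(H)|\le\Lambda$. Let $G\sim\mathcal S_q(H)$, and let $X\ge M$ be an integer. Call $G$* tame *if its maximum degree is at most $2\Lambda$ and $\mathrm{OPT}(G)\le X$. The following event has probability at most $e^{-X}$: $G$ is tame, and for some set $F$ of at most $X$ arcs, $G-F$ has a splittable family of total rank $X$.*

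We may assume $p\le1/2$ and $X\le\Lambda|V(H)|$, since otherwise there are too few arcs for the event to occur. Put $y=\Lambda^2X$. Then $py\preceq1$ and $n^{O(X)}=e^{o(y)}$. For a subgraph $G'$ of $H$ and a set $F\subseteq E(H)\setminus E(G')$,
$$\Pr[G=G'+F]=\Big(\frac p{1-p}\Big)^{|F|}\Pr[G=G'].\tag{1}$$
So allowing $X$ arbitrary deletions raises the probability of any event by a factor of at most $n^{O(X)}$. We can afford this for failure probabilities of order $e^{-\Omega(y)}$. Lemma 4 will give the sharper bound needed in the last step.

The neighborhoods $N^+$ and $N^-$ always refer to $H$. Given vertex sets $R$ and $R'$, let $A$ be the set reachable from $R$ in $G$, let $B$ be the set that can reach $R'$ in $G$, and let $U=A\cap B$. Let $A^{(2)}$ consist of the vertices with at least two $G$-in-neighbors in $A$. Define
$$z_u=p|N^-(u)\cap A|,\qquad w_u=p|N^+(u)\cap B|,\qquad \zeta_u=p\sum_{b\in N^+(u)\cap B}(w_b+py).$$
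All three are $\preceq1$. We write $z(Q)=\sum_{u\in Q}z_u$, and similarly for other vertex weights. Finally, put $\mathrm{ex}(U)=(|E(G[U])|-|U|)_+$.

**Lemma 1.** *Fix $R$ and $R'$ of size at most $X$. Except with probability $e^{-y/2}$, if $G$ is tame then*
$$w(U\cup A^{(2)})+\sum_{u\in U}\sqrt{\zeta_u}\ \preceq\ \mathrm{ex}(U)+y.$$

*Proof.* Delete an optimal feedback arc set. Add to $R$ those of its heads that lie in $A$, and add to $R'$ those of its tails that lie in $B$. This preserves $A$ and $B$, does not increase $\mathrm{ex}(U)$, and removes at most $X$ vertices from $A^{(2)}$. By (1) and a union bound, it suffices to prove the inequality whenever $G$ is tame and acyclic, for fixed $R,R'$ of size at most $2X$, with failure probability $n^{O(1)}e^{-y}$.

**Step 1: $\sum_{u\in U}(z_u+w_u+\sqrt{\zeta_u})\preceq\mathrm{ex}(U)+y$.** Consider the largest vertex set in which every vertex outside $R'$ has a $G$-out-neighbor within the set. It equals $B$ when $G$ is acyclic, so in this step we take it as the definition of $B$.

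For $B_0\supseteq R'$, the event $B=B_0$ says that each $u\in B_0\setminus R'$ has an arc into $B_0$, together with a condition on arcs whose tails are outside $B_0$. Thus, given $B$, the out-neighborhoods inside $B$ are independent. For $u\notin R'$, the neighborhood is a $p$-sample of $N^+(u)\cap B$ conditioned to be nonempty. Reveal these neighborhoods by a forward search from $R\cap B$ inside $B$. The search visits exactly $U$.

A visited vertex $u\notin R'$ has $k=w_u/p$ candidate arcs. The index of the first surviving candidate has a nonincreasing distribution, so on average at least $(k-1)/2$ candidates follow it. Since $1-(1-p)^i\ge ip/(1+\Lambda)$ for $i\le k$, a second arc survives with probability at least $(w_u-p)/(2+2\Lambda)$. At most $\mathrm{ex}(U)+|R'|$ visited vertices have a second arc. Fact 4 gives $w(U)\preceq\mathrm{ex}(U)+y$. Reversing all arcs gives the same bound for $z(U)$.

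Next let $\xi_u$ be the average of $w_b+py$ over the revealed out-neighbors $b$ of $u$. By symmetry among the candidates, its conditional mean is $\zeta_u/w_u$. The degree bound gives
$$\sum_{u\in U\setminus R'}\xi_u\le2\Lambda\sum_{b\in U}(w_b+py)\preceq\mathrm{ex}(U)+y.$$
By Fact 4, the same bound holds for $\sum_{u\in U\setminus R'}\zeta_u/w_u$. Now use $\sqrt{\zeta_u}\le w_u+\zeta_u/w_u$. The vertices of $R'$ contribute $\preceq y$ to each sum.

**Step 2: Estimates from a forward search.** Drop the conditioning, and search forward from $R$, testing each arc of $H$ with tail in $A$ once. For each fixed set $Q$, Fact 4 gives
$$z(Q)\preceq|A\cap Q|+y,\qquad |A^{(2)}\cap Q|\preceq z(A\cap Q)+y.\tag{2}$$
For the first bound, the tests with head in $Q$ have total mean $z(Q)$ and at most $2\Lambda|A\cap Q|$ successes. For the second, count only tests whose head has already been found.

Put $Y=\sum_{u\in A}z_uw_u$. Apply (2) to all sets $N^+(a)\cap N^-(b)$ and $N^-(b)$. This gives
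$$\sum_uz_u^2w_u=p^2\sum_{a\in A,\,b\in B}z\big(N^+(a)\cap N^-(b)\big)\preceq Y+y,\tag{3}$$
$$w(A^{(2)})=p\sum_{b\in B}|A^{(2)}\cap N^-(b)|\preceq Y+y.\tag{4}$$

Now give weight $1/(i+y)$ to the $i$th test with any given head. The total mean is at most $\Lambda\log n$, so the successes have total weight $\preceq1$. Each $a\in A\setminus R$ has a success with $i\le z_a/p$, and $|R|\le y$. Hence
$$\sum_{a\in A}\frac p{z_a+py}\preceq1.\tag{5}$$

**Step 3: Bounding $Y$.** Let $g_u$ count the arcs of $G$ from $u$ into $B$. Since $g_u=0$ for $u\notin B$,
$$Y=\sum_{u\in U}z_ug_u-\sum_uz_u(g_u-w_u)+\sum_{u\notin A}z_u(g_u-w_u).\tag{6}$$
The first sum is at most $2\Lambda z(U)$. We bound the other two using different orders of exposure.

For the second sum, search backward from $R'$, testing every arc of $H$ with head in $B$. For $Q=N^+(a)$ we have $g(Q)\le2\Lambda w_a/p$, so Fact 4 gives $|g(Q)-w(Q)|\preceq\sqrt{yw_a/p}+y$ for every vertex $a$. Multiply by $p$ and sum over $a\in A$. By Cauchy–Schwarz and (5), the second sum has absolute value
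$$\preceq\sum_{a\in A}\sqrt{pyw_a}+y\ \preceq\ \sqrt{y\sum_{a\in A}w_a(z_a+py)}+y\ \preceq\ \sqrt{yY}+y.$$

For the third sum, first perform the forward search, which fixes $A$, $U$ and $z$. Then search backward from $U\cup R'$, testing the arcs whose tails are outside $A$. These arcs are still unexposed. Give a test with tail $u$ the weight $z_u$. By Fact 4 and (3), the third sum also has absolute value $\preceq\sqrt{yY}+y$.

Thus $Y\preceq z(U)+\sqrt{yY}+y$, which implies $Y\preceq z(U)+y$. Step 1 and (4) finish the proof. ∎

We next consider many components at once. Fix distinct *roots* $\rho_1,\ldots,\rho_r$ with $r\le X/M$. Call $G$ *admissible* if:

- $G$ is tame;
- no path leads from $\rho_j$ to $\rho_i$ for $i<j$; and
- the strong components $S_j\ni\rho_j$ are large and have total rank $X$.

Let $A_j$ be the set reachable from $\rho_j,\ldots,\rho_r$, and let $B_j$ be the set that can reach one of $\rho_1,\ldots,\rho_j$, with $B_0=\emptyset$. In an admissible graph, $A_j\cap B_j=V(S_j)$ and $A_j\cap B_{j-1}=\emptyset$. Let $\zeta^j$ be $\zeta$ for $B=B_j$, and define
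$$K(G)=\bigcup_j\big\{(u,v)\in E(H):u\in V(S_j)\cup A_j^{(2)},\ v\in B_j\big\}.$$

Build a *search forest* by searching backward from $\rho_1$, then from $\rho_2$, and so on. Test an arc $(u,b)$ only if $b$ has been found and $u$ has not. If the test succeeds, $b$ becomes the parent of $u$. After stage $j$ the found set is $B_j$, and the untested arcs remain independent.

Let $\tau_u$ count the tests with tail $u$, and put $\mu(u)=1/(\tau_u+y)$. For $b\in B_j$ we have $\tau_b\le|N^+(b)\cap B_j|$. Cauchy–Schwarz therefore gives
$$p|N^+(u)\cap Q|\le\sqrt{\mu(Q)\,\zeta_u^j}\qquad\text{for all $u$ and all }Q\subseteq B_j.\tag{7}$$

**Lemma 2.** *Except with probability $e^{-y/3}$, if $G$ is admissible then*
$$\mu(B_r)\preceq1,\qquad p|K(G)|\preceq X,\qquad\sum_j\sum_{u\in S_j}\sqrt{\zeta_u^j}\preceq X.\tag{8}$$

*Proof.* The first bound is proved like (5), by giving weight $1/(i+y)$ to the $i$th test with any given tail.

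For $i\le j$, let $U_{ij}=A_i\cap B_j$ and $Q_{ij}=B_j\setminus B_{i-1}$. Apply Lemma 1 to every pair $(A_i,B_j)$. Given the search forest, search forward from $\rho_i,\ldots,\rho_j$ inside $Q_{ij}$. If $G$ is admissible, this search visits $U_{ij}$. Each vertex has at most one outgoing forest arc, so at least $\mathrm{ex}(U_{ij})$ previously untested arcs are found. By Fact 4, (7) and Lemma 1, for an absolute constant $c$,
$$\mathrm{ex}(U_{ij})\le\Lambda^c\sqrt{\mu(Q_{ij})}\,\big(\mathrm{ex}(U_{ij})+y\big)+O(y).$$
Hence $\mathrm{ex}(U_{ij})=O(y)$ whenever $\mu(Q_{ij})\le\Lambda^{-2c}/4$. The same conclusion holds when $i=j$, because $S_j$ has rank at most $X$.

Since $\mu(B_r)\preceq1$, we can greedily partition $[r]$ into $\preceq1$ intervals $[i,j]$ of these two kinds. For $l\in[i,j]$ we have $V(S_l)\subseteq U_{ij}$, $A_l^{(2)}\subseteq A_i^{(2)}$, $B_l\subseteq B_j$ and $\zeta^l\le\zeta^j$. Summing Lemma 1 over the intervals proves the other two bounds, as $y\preceq X$. ∎

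The next lemma handles the case in which no arcs are deleted.

**Lemma 3.** *The probability that $G$ is admissible, satisfies (8), and has $\{S_1,\ldots,S_r\}$ splittable is at most $\Lambda^{O(X)}M^{-X/8}$.*

*Proof.* By merging colors, we may assume that a splitting uses at most $5M$ colors. Condition on the tests that built the search forest. We may assume that the forest has maximum degree at most $2\Lambda$ and that $\mu(B_r)\preceq1$.

Repeatedly detach a lowest subtree of weight at least $16\mu(B_r)/X$. This cuts at most $X/16$ forest arcs and leaves subtrees of weight $\preceq1/X$ each. We call these subtrees *regions*.

**Step 1: Exposing the components.** Keep a first-in, first-out queue of paths, starting with the one-vertex paths $\rho_1,\ldots,\rho_r$. Process the vertices of each path in order. At $u\in B_j\setminus B_{j-1}$, test all untested arcs $(u,b)$ with $b\in B_j\setminus B_{j-1}$. Call a success a *link*. For each link $(u,b)$, enqueue the forest path from $b$ up to, but excluding, the first vertex that has already been enqueued. This path may be empty. Stop after $X$ links.

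If $G$ is admissible, the components $S_j$ consist of forest arcs and exactly $X$ links. Given a splitting, color each link like its tail. The number of links leaving a vertex is at most its mass, plus one if it is a root. So every color has at most $2X/M$ links.

**Step 2: Few color sequences are possible.** The *predecessor* of a link is the previous link leaving the same path or, if there is none, the link that created the path. Only $r$ links have no predecessor. The predecessor relation is determined by the numbers of links leaving the $X+r$ paths, so it has at most $8^X$ possibilities.

The routes from the tail of a predecessor to the tail of its successor are pairwise arc-disjoint. Hence at most $X/16$ links differ in color from their predecessors. Since $r\le X/16$, the sequence of link colors belongs to a fixed set of at most $16^X(5M)^{X/8}$ sequences.

**Step 3: Each sequence is unlikely.** Call a link a *repeat* if an earlier link has the same color and has its head in the same region. Restrict the forest to $\bigcup_jS_j$, and delete its bichromatic arcs and its arcs between regions. At most $3X/16$ trees remain. Among the monochromatic links with heads in one such tree, all but the first are repeats. So there are at least $X/2$ repeats.

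Fix a color sequence in which each color occurs at most $2X/M$ times. Before each test, we know the color of the next link. We therefore know the set $Q$ of heads that would make it a repeat. This set is a union of at most $2X/M$ regions, so $\mu(Q)\preceq1/M$. In a tame graph, $Q$ changes at most $2\Lambda$ times while one vertex is processed.

By (7) and (8), the tests that could produce repeats have total mean $\preceq X/\sqrt M$. By Fact 4, the probability that this bound holds and $X/2$ of these tests succeed is at most $\Lambda^{O(X)}M^{-X/4}$. Sum over the color sequences. ∎

We now show that deleted arcs can be moved into the small set $K$.

**Lemma 4.** *Suppose $G$ is tame and $G-F$ is admissible. Then there is a set $F'\subseteq E(G)$ with $|F'|\le|F|$ such that $G-F'$ is admissible, has the same components $S_1,\ldots,S_r$, and satisfies $F'\subseteq K(G-F')$.*

*Proof.* Among the sets $F'$ that give an admissible graph with these components, minimize $|F'|$. Subject to that, minimize $(|A_r|,\ldots,|A_1|)$ lexicographically. All sets below refer to $G-F'$.

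Let $e=(u,v)\in F'$. By minimality, restoring $e$ creates a walk through $e$ from some $\rho_i$ to some $\rho_{i'}$ with $i\ge i'$. So if $j$ is the least index with $v\in B_j$, then $u\in A_j$. If $u\in S_l$ for some $l$, then $l\ge j$ and $e\in K(G-F')$. The same conclusion holds if $u\in A_j^{(2)}$.

Otherwise $u$ has exactly one incoming arc $e'$ from $A_j$, and $e'$ lies in no $S_l$. Replace $e$ by $e'$ in $F'$. For $i\ge j$, the new set $A_i$ is contained in the old set $A_i\setminus\{u\}$. A walk through $e$ from $\rho_i$ to $\rho_{i'}$ now requires $i<j\le i'$. Thus admissibility and the components are preserved, and the vector decreases lexicographically. This is a contradiction. ∎

*Proof of Theorem 3.* Order the splittable family topologically and choose a root in each component. There are at most $e^X$ root sequences, since $r\le X/M$. Fix one of them, and replace $F$ by the set $F'$ of Lemma 4.

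By (1) and Lemma 2, the probability that some such $G-F'$ violates (8) is at most $e^{-y/4}$. For each $G'$ satisfying (8), the graphs $G'+F'$ with $F'\subseteq K(G')$ and $|F'|\le X$ have total probability at most
$$\Pr[G=G']\sum_{i\le X}\frac{(2p|K(G')|)^i}{i!}\le\Lambda^{O(X)}\Pr[G=G'].$$
By Lemma 3, the event in the theorem has probability at most
$$e^X\big(e^{-y/4}+\Lambda^{O(X)}M^{-X/8}\big).$$
This is at most $e^{-X}$ when $c_0$ is large enough. ∎

### 2.2 Ranking a robust digraph

**Definition 2.** A digraph $G$ is *$k$-robust* if, for every arc set $F$, all splittable families of $G-F$ have total rank less than $k+|F|$.

**Theorem 4.** *Given $M$ and a $k$-robust digraph $G$ on at most $n$ vertices, Algorithm 1 finds a feedback arc set of size $O(k+\log^2M\cdot\mathrm{OPT}(G))$ in polynomial time. It does not need to know $k$.*

We first compute a feedback arc set $F_0$ by Fact 1 and subdivide each of its arcs by a new vertex, called a *terminal*. This preserves the optimum and robustness, and every cycle now contains a terminal.

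For a nontrivial strong component $S$ with $t$ terminals, we use the following semidefinite program. There is a unit vector $x_v$ for each $v\in V(S)\cup\{0\}$, and $c(u,v)=\|x_u-x_v\|^2/4$ must satisfy the triangle inequality. If $t\ge2$, every terminal $a$ must satisfy $\sum_bc(a,b)\ge t/3$, where $b$ ranges over the terminals. Put
$$\phi(v)=c(0,v),\qquad\ell(u,v)=c(u,v)+\phi(u)-\phi(v),$$
and minimize the sum of $\ell$ over the arcs of $S$.

Splitting an optimal ranking at its median terminal gives a solution of value at most $2\,\mathrm{OPT}(S)$. As usual, we ignore the arbitrarily small numerical error in solving the program. We use two consequences of the constraints:

- The function $\ell$ satisfies the triangle inequality and $\ell(u,v)\ge2(\phi(u)-\phi(v))_+$.
- If $t\ge2$, a set of $c$-diameter at most $1/6$ contains at most $4t/5$ terminals.

Let $J=\lceil100M^2\log n\rceil$ and $\eta=c_1/\log M$ for a small constant $c_1\le1/100$. Choose an integer $\kappa=O(\log M)$ with $J(4/5)^\kappa\log^2n\le1$.

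> **Algorithm 1: Ranking a robust digraph**
>
> Start with $F=\emptyset$ and perform $2\kappa$ rounds of Steps 1–3.
>
> 1. Solve the program for each nontrivial strong component of $G-F$. Let $\ell_{\rm tot}$ be the total value.
> 2. Divide the range of $\phi$ into slices of width $\eta$. Within each component, add to $F$ the arcs from higher to lower slices, using the best offset.
> 3. Mark all vertices active. Repeat the following $J$ times, or until no large component is active.
>    - Among the active large components of $G-F$, choose a component $S$ and a vertex $v\in S$ maximizing the mass of $\{u\in S:c(v,u)\le0.02\}$.
>    - Choose a radius $\varrho\in[0.03,0.07]$ by region growing. Add to $F$ the arcs of $S$ leaving the ball $\{u\in S:\ell(v,u)\le\varrho\}$, and deactivate that ball.
>
> In each final nontrivial strong component, take the smallest of three feedback arc sets: one arc per terminal, the complement of an undirected spanning tree, and the output of Fact 1. Return their union with $F$.

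To choose $\varrho$, consider the volume
$$\ell_{\rm tot}/J+\sum_{(a,b)\in E(S)}\min\{\ell(a,b),(\varrho-\ell(v,a))_+\}.$$
Its derivative in $\varrho$ is at least the number of arcs leaving the ball, and it grows by a factor of at most $J+1$. So some radius cuts at most $O(\log J)$ times the volume, and we use such a radius. If $\ell_{\rm tot}=0$, no arc leaves the ball.

The balls of one round are disjoint, so Step 3 deletes $O(\ell_{\rm tot}\log M)$ arcs. Step 2 deletes at most $\ell_{\rm tot}/\eta$. Since $\ell_{\rm tot}\le2\,\mathrm{OPT}(G)$, there is a number
$$k^*=k+O(\log^2M\cdot\mathrm{OPT}(G))$$
that bounds both $k+|F|$ and $\ell_{\rm tot}/\eta$ throughout the algorithm.

**Lemma 5.** *At the end of each round, the active large components have total rank at most $k^*$.*

*Proof.* Suppose that their total rank is $X>k^*$ at some point in Step 3. We show that the chosen ball has mass at least $X/(16M^2)$.

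Each component lies in one slice, and the in-degree and out-degree of a vertex differ by at most its mass. Summing $c(u,v)=\ell(u,v)+\phi(v)-\phi(u)$ over the arcs of the active large components gives
$$\sum c(u,v)\le\ell_{\rm tot}+2\eta X\le3\eta X.$$
These arcs form at most $3X$ *threads*: directed paths, possibly closed, whose ends have positive mass and whose interior vertices have mass zero.

In each component, apply a normalized Gaussian projection to $d=\Theta(\log M)$ dimensions, followed by Fact 3. Color the vertices of positive mass by their parts, using different colors in different components. Color the interior of a thread like its first vertex.

Two vertices of positive mass in one component are separated with probability $O(\sqrt{d\,c(u,v)})$. By the triangle inequality and Cauchy–Schwarz, the expected number of bichromatic arcs is $O(X\sqrt{d\eta})$. This is at most $X/64$ when $c_1$ is small enough.

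If $c(u,v)>0.02$, then $u$ and $v$ can share a part only if the projection shrinks their distance by a factor of two. This has probability $e^{-\Omega(d)}\le1/(32M^2)$. Suppose that every $c$-ball of radius $0.02$ had mass less than $X/(16M^2)$. Then the expected sum of the squared color masses would be at most
$$2X\cdot\frac X{16M^2}+\frac{(2X)^2}{32M^2}=\frac{X^2}{4M^2}.$$
By Markov's inequality, some outcome would be a splitting. This contradicts robustness.

Within a slice we have $|\ell-c|\le0.01$, so the deactivated ball contains the chosen $c$-ball. Each iteration with $X>k^*$ therefore removes at least a $1/(32M^2)$ fraction of the total mass of the active large components. This mass never increases and starts below $2n^2$, so $J$ iterations suffice. ∎

*Proof of Theorem 4.* A final component that is not large has optimum less than $M$. Fact 1 solves all such components at total cost $O(\log^2M\cdot\mathrm{OPT}(G))$.

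Call a final large component *reduced* if it was deactivated in at least $\kappa$ rounds. Every other large component remained active in at least half of the rounds. Rank is superadditive over vertex-disjoint subgraphs, so by Lemma 5 those components have total rank at most $2k^*$. Complements of spanning trees handle them at this cost.

Each deactivated ball has $c$-diameter at most $0.16<1/6$. Hence a reduced component contains at most $\max\{1,(4/5)^\kappa|F_0|\}$ terminals.

List the reduced components by decreasing rank. While the remaining ones have total rank $X>k^*$, the next has rank at least $X/(2M)$, since otherwise coloring by component would be a splitting. So all but the first $J$ have total rank at most $k^*$. Each of the first $J$ contains a cycle, so together they have at most
$$\mathrm{OPT}(G)+J(4/5)^\kappa|F_0|\le2\,\mathrm{OPT}(G)$$
terminals. Adding these costs to $|F|$ proves the theorem. ∎

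### 2.3 Reduction to windows

We return to $D\sim\mathcal S_q(T)$ and write $\mathrm{OPT}=\mathrm{OPT}(D)$. Set
$$h=\lceil\log^7n/p\rceil,\qquad L=\lceil\log^9n/p\rceil,\qquad L'=L\log^2n,\qquad\Lambda=\log^{12}n.$$

The analysis uses two rankings that depend only on $T$. Let $\pi_0$ be optimal for $T$. Let $\pi_1$ sort the vertices by their *score* $s(v)$, which is one plus the in-degree of $v$ in $T$. By Chernoff bounds, except with probability $n^{-2}$:

> (N) Every vertex has $O(pm)$ neighbors in $D$ within any $m\ge L$ consecutive positions of $\pi_0$ or of $\pi_1$.

**Lemma 6.** *Except with probability $n^{-2}$, every ranking $\sigma$ has a set $Z$ of at most $\mathrm{cost}_D(\sigma)/\log^5n$ vertices with the following property. If $u,v\notin Z$ and $\pi_0(v)-\pi_0(u)>L$, then $\sigma(u)<\sigma(v)$.*

*Proof.* Identify $V$ with $[n]$ through $\pi_0$. For an interval $I$ and a set $Y\subseteq I$, at least half of the pairs $u<v$ with $u\in Y$ and $v\in I\setminus Y$ are arcs $(u,v)$ of $T$. Otherwise moving $Y$ to the end of $I$ would improve $\pi_0$.

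Let $I_1,I_2$ be consecutive intervals with $|I_2|=m\ge L/4$ and $|I_1|\le3m$, and let $I=I_1\cup I_2$. We claim that every $Y\subseteq I$ with $|Y\cap I_2|\le m/2$ sends at least $ph|Y\cap I_1|/8$ arcs of $D$ to $I\setminus Y$.

Assume $Y\cap I_1\neq\emptyset$. For $0\le i\le i^*=\lceil\log_2n\rceil$, let $P_i$ consist of $I_1$ and the next $ih$ vertices. Note that $i^*h\le m/4$.

*Case 1: $|Y\cap P_{i^*}|\ge h/4$.* At least $m/4$ vertices of $I\setminus Y$ follow $P_{i^*}$. So $T$ has at least $|Y\cap P_{i^*}|m/8\ge hm/32$ arcs from $Y$ to $I\setminus Y$. At least a $p/2$ fraction of them survive, except with probability $e^{-phm/256}$. This allows a union bound over the intervals and the at most $16^m$ sets $Y$.

*Case 2: $|Y\cap P_{i^*}|<h/4$.* Some $i<i^*$ has $|Y\cap P_{i+1}|\le2a$, where $a=|Y\cap P_i|$. Each vertex of $P_i$ has at least $h/2$ out-neighbors in $T$ among the next $h$ vertices. Hence $T$ has at least $ah/4$ arcs from $Y\cap P_i$ to $P_{i+1}\setminus Y$. This arc set has $n^{O(a)}$ possibilities, and at least a $p/2$ fraction of it survives except with probability $e^{-pha/32}$.

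This proves the claim. Its mirror image holds by symmetry.

Now fix $\sigma$. For each power of two $m\ge L/4$ and each aligned block $I_2$ of length $m$, let $I_1$ and $I_3$ be the up to $3m$ vertices immediately before and after it. Let $Y$ be the vertices that $\sigma$ places after the $(m/2)$th vertex of $I_2$ in $\sigma$-order. Add $Y\cap I_1$ and $I_3\setminus Y$ to $Z$.

Arcs leaving $Y$ are backward, and each arc lies in $O(1)$ sets $I_1\cup I_2\cup I_3$ per scale. So the claim gives $|Z|=O(\mathrm{cost}_D(\sigma)\log n/(ph))$.

Finally, let $v-u>L$ and choose $m$ with $2m\le v-u<4m$. Some block of length $m$ has $u\in I_1$ and $v\in I_3$. If $u,v\notin Z$, then $u\notin Y$ and $v\in Y$, so $\sigma(u)<\sigma(v)$. ∎

This lemma lets us estimate the scores from any ranking $\sigma$. Let $b_D^-(v)$ and $b_D^+(v)$ count the backward arcs of $D$ entering and leaving $v$, and define $b_T^\pm(v)$ likewise. Then $s(v)=\sigma(v)+b_T^-(v)-b_T^+(v)$. We set
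$$\hat s_\sigma(v)=\sigma(v)+\frac{b_D^-(v)-b_D^+(v)}p.$$

**Lemma 7.** *There is a constant $C$ such that, except with probability $O(n^{-2})$, every ranking $\sigma$ satisfies*
$$\sum_v\big(|\hat s_\sigma(v)-s(v)|-CL\big)_+=O\Big(\frac{\mathrm{cost}_D(\sigma)}{p\log^2n}\Big).$$

*Proof.* Keep the identification through $\pi_0$, take $Z$ from Lemma 6, and let $Q\subseteq V$ be nonempty. For $v\in Q$, let $i_v$ be the largest $u\notin Z$ with $\sigma(u)\le\sigma(v)$, or $0$ if there is none. Outside $Z$, the vertices below $i_v-L$ precede $v$ in $\sigma$, and those above $i_v$ follow it.

Record $Q$, $Z$, the $\sigma$-order of $Q\cup Z$, and the numbers $i_v$. There are $n^{O(a)}$ records with $|Q\cup Z|=a$. A record determines a set $E$ of backward arcs of $T$ with heads in $Q$. This set contains all such arcs, except possibly arcs $(u,v)$ with $u\in[i_v-L,i_v]$. The exceptions number $O(L|Q|)$ in $T$ and, by (N), $O(pL|Q|)$ in $D$.

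By Fact 4 and a union bound over the records,
$$\big||E\cap E(D)|-p|E|\big|=O\Big(\frac{|E\cap E(D)|}{\log^2n}+a\log^3n\Big).$$
Using the bound on $|Z|$, we obtain
$$|b_D^-(Q)-p\,b_T^-(Q)|=O\Big(\frac{\mathrm{cost}_D(\sigma)}{\log^2n}+pL|Q|\Big).$$
The same holds for $b^+$. Apply both bounds to $Q=\{v:\hat s_\sigma(v)-s(v)>CL\}$ and to $Q=\{v:s(v)-\hat s_\sigma(v)>CL\}$. ∎

> **Algorithm 2: Ranking for arbitrary $q$**
>
> 1. Compute a ranking $\sigma$ by Fact 1. Set $x(v)=\sigma(v)$ if $|\hat s_\sigma(v)-\sigma(v)|\le L$, and $x(v)=\hat s_\sigma(v)$ otherwise.
> 2. Cut the real line into intervals of length $L'$. The vertices whose $x$-values lie in one interval form a *window*. Delete all arcs from later to earlier windows, using the offset that minimizes their number.
> 3. In each window, delete the internal arcs at every vertex that has more than $\Lambda$ neighbors in the window.
> 4. Run Algorithm 1 on what remains of each window, and delete the arcs it returns. Output a topological order.

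*Proof of Theorem 1.* The algorithm runs in polynomial time and always returns a ranking. We bound the number of deleted arcs, assuming (N) and Lemma 7.

**Step 1: Displacements.** Let $\pi^*$ be optimal for $D$. Every ranking $\pi$ satisfies $\sum_v|\hat s_\pi(v)-\pi(v)|\le2\,\mathrm{cost}_D(\pi)/p$. Applying Lemma 7 to $\sigma$ and to $\pi^*$ therefore gives
$$\sum_v\big(|f(v)-s(v)|-(C+1)L\big)_+=O(\mathrm{OPT}/p)$$
for $f=x$ and for $f=\pi^*$. It also holds for $f=\pi_1$, because the sorted matching minimizes every sum of a convex function of differences.

Put $\delta_v=\max\{|x(v)-\pi_1(v)|,|\pi^*(v)-\pi_1(v)|\}$, and call $v$ *stray* if $\delta_v>4(C+1)L$. Then
$$p\sum_{v\text{ stray}}\delta_v=O(\mathrm{OPT}).\tag{9}$$

**Step 2: Arcs between windows.** Consider the arcs $(u,v)$ with $x(u)>x(v)$. At most $\mathrm{OPT}$ of them are backward in $\pi^*$. The others satisfy $|\pi_1(u)-\pi_1(v)|\le\delta_u+\delta_v$. Charge each one that has a stray endpoint to its endpoint with larger $\delta$. By (N) and (9), there are $O(\mathrm{OPT})$ such arcs.

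Each remaining arc has $x(u)-x(v)=O(L)$. It is either backward in $\sigma$ or incident to a vertex whose $x$-value differs from its $\sigma$-position. There are at most $2\,\mathrm{cost}_D(\sigma)/(pL)$ such vertices, so by (N) the remaining arcs number $O(\mathrm{cost}_D(\sigma))$. A random offset separates each of them with probability $O(1/\log^2n)$. Thus Step 2 of the algorithm deletes $O(\mathrm{OPT})$ arcs.

**Step 3: Each window is close to a fixed set.** For a window $W$, let $I_W$ consist of the vertices whose $\pi_1$-position is within $L'$ of the interval of $W$. Put
$$Z_W=\{v\in W:\delta_v>L'\},\qquad e_W=p\sum_{v\in Z_W}\delta_v.$$
Then $W\subseteq I_W\cup Z_W$, and $\sum_We_W=O(\mathrm{OPT})$ by (9). An arc inside $I_W\cup Z_W$ that touches $Z_W$ has $\pi_1$-length at most $3\delta_v$ for one of its endpoints $v\in Z_W$. By (N), there are $O(e_W)$ such arcs.

If $|Z_W|>L'$, then $I_W$ also spans only $O(pL'^2)=O(e_W)$ arcs. All such windows together contain $O(\mathrm{OPT})$ arcs, so we may disregard them.

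For any other window, let $Z_W'$ consist of the vertices of $I_W\cup Z_W$ with more than $\Lambda$ neighbors in $W$. By (N), every vertex has at most $\Lambda/2$ neighbors in $I_W$. So a vertex of $Z_W'$ has at least half of its $W$-neighbors in $Z_W$. It follows that Step 3 of the algorithm deletes $O(e_W)$ arcs in $W$, and that $(|Z_W|+|Z_W'|)\log n=O(e_W)$.

Put $V_W=(I_W\cup Z_W)\setminus Z_W'$. Then $p|V_W|\le\Lambda$, and $D[V_W]$ has maximum degree at most $2\Lambda$.

**Step 4: The windows are robust.** For each $X\ge M$, consider the vertex sets of size at most $\Lambda/p$ that differ from a $\pi_1$-interval in at most $X/(3\log n)$ vertices. There are at most $e^{X/2}$ of them, and they do not depend on $D$. Apply Theorem 3 to the subtournament on each one. The total failure probability is at most $\sum_{X\ge M}e^{-X/2}\le n^{-2}$.

Let $F_W$ be the set of arcs inside $V_W$ that were deleted in Step 2 of the algorithm. For any arc set $F$ of $D[W\setminus Z_W']$, the strong components of $D[W\setminus Z_W']-F$ are strong components of $D[V_W]-F_W-F$. Hence $D[W\setminus Z_W']$ is $k_W$-robust for
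$$k_W=\mathrm{OPT}(D[V_W])+|F_W|+3(|Z_W|+|Z_W'|)\log n.$$
Each vertex lies in $O(1)$ sets $V_W$, so $\sum_Wk_W=O(\mathrm{OPT})$. The windows are disjoint, so their optima sum to at most $\mathrm{OPT}$. By Theorem 4, the total cost is $O(\log^2M\cdot\mathrm{OPT})=O((\log\log n)^2\,\mathrm{OPT})$. The failure probabilities sum to $O(n^{-2})\le1/n$. ∎

## 3 Fixed Deletion Probability

In this section we prove Theorem 2 from a property of the surviving pairs alone. Call $D$ *$(s,\beta)$-dense* if any two disjoint sets $P,Q$ of at least $s$ vertices each are joined by at least $\beta|P||Q|$ arcs, counting both directions.

**Theorem 5.** *An $(s,\beta)$-dense digraph can be ranked within ratio $1+\varepsilon$ in time $(2^sn)^{\mathrm{poly}(1/(\varepsilon\beta))}$.*

Take $s=\lceil24\log n/p\rceil$ and $\beta=p/2$. By a Chernoff bound, the density condition fails for some pair of sets of size exactly $s$ with probability at most $n^{2s}e^{-ps^2/8}\le1/n$. Larger sets follow by averaging. Thus Theorem 5 implies Theorem 2.

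**Algorithm.** Assume $\varepsilon\le1$. Let $\gamma=c_2\varepsilon\beta$ for a small constant $c_2$, and let $h=\lceil16s/\gamma^2\rceil$. Identify $V$ with $[n]$ through the current ranking $\sigma$.

For $0\le x\le n$, let $C_x$ be the set of vertices $v$ with at most $h$ neighbors between $v$ and $x+\frac12$. Call a set $P$ *allowed* if $P\triangle[x]\subseteq C_x$ for some $x$.

> **Algorithm 3: Local search for dense digraphs**
>
> Start from any ranking. Apply the following moves while one of them lowers the cost.
>
> 1. Reinsert a single vertex.
> 2. Rerank an interval $I$ by Fact 2, with additive error $\gamma^3|I|^2$.
> 3. Switch to the best ranking all of whose prefixes are allowed.

There are at most $n^2$ improvements. To bound the time for the third move, put $m=\lceil2h/\beta\rceil$. On each side of $x+\frac12$, a vertex of $C_x$ beyond the nearest $m$ positions has at most $h<\beta m$ neighbors in those positions. By density there are fewer than $s$ such vertices per side. So $|C_x|=O(h/\beta)$, and there are $n2^{O(h/\beta)}$ allowed sets.

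The third move is then a shortest-path computation over allowed sets, in which appending $v$ to a prefix $P$ costs the number of arcs from $v$ to $P$. This gives the claimed running time.

**Analysis.** Let $\sigma$ be the output, still identified with the identity, and let $\pi$ be optimal. Let $d$ count the arcs whose endpoints $\sigma$ and $\pi$ order differently. Then $d\le\mathrm{cost}_D(\sigma)+\mathrm{cost}_D(\pi)$. Define
$$c(x)=|\{v\le x:\pi(v)>x\}|=|\{v>x:\pi(v)\le x\}|,\qquad g(x)=(c(x)-3s)_+.$$
Both functions change by at most one per step and vanish at $0$ and $n$. Write $g(I)=\sum_{x\in I}g(x)$.

The *chord* of $v$ is the real interval between $v$ and $\pi(v)+\frac12$. All chord endpoints are distinct. We say that the points $x$ and $x+\frac12$ are *at position $x$*. Each of them lies in at most $2c(x)+2$ chords. Call $v$ *heavy* if more than $h$ of its neighbors lie in its chord.

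The next lemma adapts the comparison of displacements with inversions due to Diaconis and Graham (1977).

**Lemma 8.** *We have $g([n])\le4d/\beta$, and at most $20d/(\beta h)$ vertices are heavy.*

*Proof.* Cut $[n]$ into blocks of $2s$ positions. The function $g$ vanishes on a final incomplete block. Let $x$ maximize $c$ on a full block $Q$, and suppose $c(x)>3s$.

At least $c(x)-2s$ vertices jump from the left of $Q$ to its right, and at least that many jump the other way. Each vertex of $Q$ is inverted with all of the first set or with all of the second. So some $s$ vertices of $Q$ are inverted with all of one set. Density gives at least $\beta s(c(x)-2s)\ge\beta g(Q)/2$ inverted arcs incident to $Q$. Each arc is counted for at most two blocks, which proves the first bound.

If a neighbor of $v$ lies in the chord of $v$ and is not inverted with $v$, then its own chord contains $\pi(v)+\frac12$. Let $d_v$ count the inverted arcs at $v$. A heavy vertex therefore satisfies $h<d_v+2g(\pi(v))+8s$. Since $8s\le h/2$, summing over the heavy vertices proves the second bound. ∎

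For $S\subseteq V$, move each $v\in S$ to $\pi(v)+\frac12$ and leave the other vertices in place. Let $\mathrm{gain}(S)$ be the resulting decrease in cost. Two chords *interleave* if each contains exactly one endpoint of the other. If the chords of $u$ and $v$ do not interleave, the effects of moving $u$ and of moving $v$ on their relative order add up. If they do interleave, the discrepancy is one. So every partition $\mathcal P$ of $V$ satisfies
$$\mathrm{cost}_D(\sigma)-\mathrm{cost}_D(\pi)\le\sum_{S\in\mathcal P}\mathrm{gain}(S)+\mathrm{int}(\mathcal P),\tag{10}$$
where $\mathrm{int}(\mathcal P)$ counts the interleaving pairs that lie in different parts.

**Lemma 9.** *There is a partition $\mathcal P$ for which the right side of (10) is $O(\gamma d/\beta)$.*

*Proof.* **Step 1: The partition.** Cut $[n]$ into intervals from left to right. An interval starting at $a$ ends at the first $b\ge a$ with $g(b)\le\gamma\sqrt{g([a,b])}$.

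Before the interval ends, $\sqrt{g([a,x])}$ grows by at least $\gamma/2$ per step. Also, $g$ takes every integer value between $g(b)$ and its maximum on the interval. Each interval $I$ therefore satisfies
$$g(I)\ge\gamma^2|I|^2/16\quad\text{if }|I|\ge2,\qquad\text{and}\qquad\max_{x\in I}g(x)\le2\sqrt{g(I)}.\tag{11}$$

Call $I$ *busy* if $g(I)\ge(s/\gamma)^2$. For each busy $I$, make $S_I=\{v\in I:\pi(v)\in I\}$ a part. Call all other vertices *free*. Each free heavy vertex is a part by itself, and the remaining free vertices form one part.

**Step 2: The gains.** Singletons have no positive gain, by the first move. Moving $S_I$ only permutes $I$. By the second move and (11), its gain is at most $16\gamma g(I)$.

If a vertex is not heavy and its chord meets the open interval $(x,x+1)$, then it belongs to $C_x$. So moving the last part gives a ranking whose prefixes are all allowed, and the third move excludes a positive gain. By Lemma 8, the gains sum to at most $O(\gamma d/\beta)$.

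**Step 3: The interleavings.** Let $I=[a,b]$ be busy, and let $I^-$ be the previous interval, or the empty set if there is none. A free chord with an endpoint at a position in $I$ must cross a boundary of $I$. The number of such endpoints is at most
$$2c(a-1)+2c(b)=O\Big(\gamma\sqrt{g(I^-)}+\gamma\sqrt{g(I)}\Big).$$
By (11), each of them lies in $O(\sqrt{g(I)})$ chords. Summing over the busy intervals accounts for $O(\gamma g([n]))=O(\gamma d/\beta)$ pairs.

Chords from different sets $S_I$ are disjoint, so this count includes every interleaving pair from different parts that involves some $S_I$. In each pair not yet counted, a heavy vertex has an endpoint that lies in the other chord and is at a position outside the busy intervals. At such positions, (11) gives $c(x)=O(s/\gamma)$. By Lemma 8, these pairs number $O\big(sd/(\gamma\beta h)\big)=O(\gamma d/\beta)$. ∎

*Proof of Theorem 5.* For small enough $c_2$, Lemma 9 and (10) give
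$$\mathrm{cost}_D(\sigma)-\mathrm{OPT}(D)\le\frac\varepsilon3\big(\mathrm{cost}_D(\sigma)+\mathrm{OPT}(D)\big).$$
Rearranging yields $\mathrm{cost}_D(\sigma)\le(1+\varepsilon)\,\mathrm{OPT}(D)$. ∎
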